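# Minimum Delay Embedding of Trees with Added Operations: Tight Quasi-Polynomial Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An in-network computation is specified by a directed acyclic graph whose vertices must be placed on a weighted network. When the graph is a tree directed towards the sink, a placement of minimum delay can be found in polynomial time. We ask what happens when $k$ operations, with arbitrarily many edges, are added to the tree. The network is part of the input, numbers are in binary, and $N$ is the input length.

With one added operation the problem remains polynomial. For every fixed $k\ge2$ we solve it exactly in time $N^{O(k\log N)}$, and show that the Exponential Time Hypothesis (ETH) excludes time $N^{\varepsilon k\log N}$ for an absolute constant $\varepsilon>0$. Under ETH it is therefore neither polynomial nor NP-hard. If the tree edges may be directed arbitrarily, both bounds hold already for $k=1$. In that case, assuming $\mathrm{FPT}\ne\mathrm W[1]$, a recursively enumerable class of underlying trees gives a polynomial problem exactly when it has bounded pathwidth. In contrast, the problem is NP-complete for a series-parallel graph with one added operation, and for layered graphs of width two.

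## I. Introduction

### A. Background

A function of data held at several nodes of a network can be evaluated while the data travel to the sink. The evaluation scheme is a directed acyclic graph (DAG), and one has to decide which node performs each operation. The same decision arises in placing database operators and program modules.

Vyavahare, Limaye and Manjunath [1] study two objectives. MinCost minimizes the total cost of processing and communication. MinDelay minimizes the time at which the sink obtains the result. MinCost is polynomial on trees and on graphs of bounded treewidth [1]–[3]. For MinDelay, the exact algorithm of [1] covers only trees. Their paper also considers how a minimum cost embedding changes when a vertex is added to the graph. We ask the corresponding question for delay: *how much harder does a tree become when a few operations are added to it?*

For example, an added operation may inspect the partial sums in one branch of the tree and send a scale factor to another branch. Each inspected vertex now has two consumers, and the placement that is best for one may be bad for the other. For cost this is harmless: try all positions of the added operations and solve what remains. For delay one must also decide *when* these operations run, and there are exponentially many candidate times.

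Ait Aba, Munier Kordon and Pallez [4] consider the same objective with two types of processors. They prove NP-completeness in general and solve trees and series-parallel graphs. Dabrowski et al. [5] study disjunctions of difference constraints on graphs of bounded treewidth. That problem is polynomial for small numbers and NP-hard for large ones. For a tree with added operations and binary numbers, we know of no earlier subexponential exact algorithm and of no lower bound.

Our algorithm builds on several earlier ideas. Tree contraction is due to Miller and Reif [6]. Running a parallel algorithm on unknown parameters goes back to Megiddo [7], and counting the resulting cases round by round appears in Mulmuley [8]. Lemma 4 is a relative of the bound of Baum et al. [9] on battery profiles in route planning. A similar growth rate, $n^{\Theta(\log n)}$, is known for the number of breakpoints of parametric shortest paths [10], [11].

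### B. Organization of the Paper

Section II gives the model. Section III proves the lower bounds and Section IV the matching algorithm. Section V treats a single added operation. Section VI shows that bounded treewidth alone does not prevent NP-hardness, and Section VII discusses the assumptions. The results are as follows, with $k$ fixed.

| Computation graph | Complexity of MinDelay | Theorems |
|---|---|---|
| Tree with one added operation | polynomial | 3 |
| Tree with $k\ge2$ added operations | $N^{\Theta(k\log N)}$ under ETH | 1, 2 |
| Arbitrarily directed forest with $k\ge1$ added operations | $N^{\Theta(k\log N)}$ under ETH | 1, 2 |
| The same, with $k=1$ and the forest from a recursively enumerable class | polynomial iff the pathwidth is bounded, assuming $\mathrm{FPT}\neq\mathrm W[1]$ | 4 |
| Layered of width two, or series-parallel with one added operation | NP-complete | 5 |

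MinCost is polynomial in every row.

## II. Preliminaries

The network is a connected weighted undirected graph with $n$ nodes and shortest path distances $d(x,y)$. The computation graph $\mathcal G$ is a DAG with $p$ vertices. Its vertices without predecessors are the *sources*, its only vertex without successors is the *sink*, and the others are *operations*. We write $\mathcal G^\circ$ for the subgraph induced by the operations.

An *embedding* maps the vertices of $\mathcal G$ to network nodes, with prescribed images for the sources and the sink. An edge $u\to v$ has weight $W(u,v)$, and running $v$ at node $y$ takes time $P(v,y)$. If $u$ and $v$ are placed at $x$ and $y$, the edge has *lag*
$$c_{uv}(x,y)=W(u,v)\,d(x,y)+P(v,y).\tag{1}$$
The *delay* is the largest total lag of a path from a source to the sink. This is the recursive definition of [1], unrolled. All data are nonnegative integers in binary. By binary search, it suffices to decide whether a deadline $L$ can be met.

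**Definition 1.** $\mathcal G$ is a *tree with $k$ added operations* if deleting at most $k$ operations leaves a tree directed towards the sink whose leaves are the sources. More generally, $\mathcal G$ is a *$k$-apex forest* if deleting at most $k$ operations from $\mathcal G^\circ$ leaves a graph whose underlying undirected graph is a forest. The deleted operations are the *apexes*.

It is convenient to work with a reformulation.

**Definition 2.** A *labelling instance* consists of a DAG $H$, an integer $L$, and the following data.

- Each vertex $v$ has a nonempty finite set of labels. A label $x$ has a *head* $r_v(x)$ and a *tail* $q_v(x)$.
- On each edge $u\to v$, each pair of labels is either forbidden or has a lag $c_{uv}(x,y)$.

Heads, tails and lags lie in $\mathbb Z\cup\{-\infty\}$. Under a labelling, the *weight* of a directed path is the head of its first vertex, plus its lags, plus the tail of its last vertex. A single vertex counts as a path. A labelling is *feasible* if it uses no forbidden pair and every directed path has weight at most $L$.

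MinDelay gives a labelling instance on $\mathcal G^\circ$. The labels are the network nodes and the lags are (1). The head of $v$ is the largest lag of an edge from a source to $v$, and its tail is the lag of its edge to the sink. Where there is no such edge we put $0$. This is harmless, because lags are nonnegative and every path extends to a source–sink path. Edges from a source to the sink are checked separately.

Our algorithms use this instance, in which all data are finite and nothing is forbidden. Our reductions use the converse.

**Lemma 1.** Take a labelling instance on $H$. Let $\mathrm{In}$ be a vertex set containing every vertex with no predecessor or with a finite head. Let $\mathrm{Out}$ contain every vertex with no successor or with a finite tail.

In polynomial time one can construct an equivalent MinDelay instance whose graph consists of $H$, a new source feeding each vertex of $\mathrm{In}$, and an edge from each vertex of $\mathrm{Out}$ to the sink. If instead every vertex of $H$ is given two new sources, all processing delays can be zero.

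*Proof.* Let $H$ have $m$ vertices, and let $C\ge1$ bound the absolute values of $L$ and of all finite data. Put $\Lambda=(m+1)C$. Replace $-\infty$ by $-\Lambda$, and give forbidden pairs the lag $(m+1)\Lambda$.

A path weight has at most $m+1$ terms. If a labelling uses a forbidden pair, some path from $\mathrm{In}$ to $\mathrm{Out}$ contains it and has weight at least $\Lambda>L$. If it uses none, a path that had weight $-\infty$ now has weight at most $-C\le L$. So a labelling is feasible exactly when all paths from $\mathrm{In}$ to $\mathrm{Out}$ have new weight at most $L$.

Number the vertices $1,\dots,m$ in topological order. Put $M=4(m+1)\Lambda$ and $Z=2m+4$. The network is complete. It has a node $(v,x)$ for each label $x$ of each $v$, a node for each source, and a node $t$ for the sink. With $s_v$ denoting a source of $v$ and also its node, set:

| Edge of $\mathcal G$ | Weight $W$ | Network link | Length |
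|---|---|---|---|
| $s_v\to v$ | $Z+v$ | $s_v$ to $(v,x)$ | $M+r_v(x)/W$ |
| $u\to v$ | $v-u$ | $(u,x)$ to $(v,y)$ | $M+c_{uv}(x,y)/W$ |
| $v\to$ sink | $m+1-v$ | $(v,x)$ to $t$ | $M+q_v(x)/W$ |

All other links have length $3M/2$. Every length lies in $[3M/4,3M/2]$, so every link is a shortest path. The deadline is $L^*=(Z+m+1)M+L$.

If each $v$ is placed at a node $(v,x)$, the edge weights telescope. The delay of a source–sink path is then $(Z+m+1)M$ plus the weight of the corresponding path in $H$. To enforce such a placement, let $P(v,\cdot)$ be $0$ on the nodes $(v,x)$ and $L^*+1$ elsewhere. The sink has no processing delay.

If $v$ has two sources, this enforcement is unnecessary. Any other node is at distance $3M/2$ from one of them, and placing $v$ there causes delay at least $3ZM/2=(Z+m+2)M>L^*$.

Finally, multiply lengths, processing delays and the deadline by $(3m+4)!$ to make them integers. ∎

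## III. Hardness of Embedding

ETH implies that, for some $\eta>0$, 3-colourability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\eta\nu})$ [12].

**Theorem 1.** Assume ETH. There is an absolute constant $\varepsilon>0$ such that MinDelay cannot be solved in time $O(N^{\varepsilon k\log N})$

1. on $k$-apex forests, for any fixed $k\ge1$;
2. on trees with $k$ added operations, for any fixed $k\ge2$.

This holds even when all processing delays are zero.

The idea is to store $h$ values as the digits of the time at which an apex runs. A tree of size $O(2^h)$ can read any one digit, however large the base is.

**Lemma 2.** Consider a constraint satisfaction problem with $\kappa h\ge2$ variables over $\{0,\dots,B-1\}$, where $B$ is even, and one constraint on each pair of variables. In time polynomial in $\kappa$, $2^h$ and $B$, it reduces to MinDelay with zero processing delays

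1. on a $\kappa$-apex forest whose forest has maximum degree at most three and depends only on $\kappa$ and $h$;
2. on a tree with $2\kappa$ added operations.

*Proof.* Index the variables by pairs $(g,j)$, with *group* $g\le\kappa$ and *level* $j\le h$. Put $\beta_j=B^{h-j}$ and $D=B^h-1$. A *wire* is an edge on which all allowed pairs have lag $-\infty$, so it only restricts labels. Unspecified heads and tails are $-\infty$. Each apex has a single label.

**Readers.** A *reader of level $j$* is a tree defined recursively. At its top are a *low* vertex $u$ and a *high* vertex $w$, both of level $j$ and with labels $0,\dots,B-1$. They are joined by a wire, called a *rung*, that forces equal labels.

If $j>1$, take two fresh readers of level $j-1$. Join $u$ to the top low vertex $u'$ of the first, and $w$ to the top high vertex $w'$ of the second. For a labelling $x$, define
$$\mathrm{lo}(u)=x(u)\beta_j+\mathrm{lo}(u'),\qquad \mathrm{hi}(w)=(B-1-x(w))\beta_j+\mathrm{hi}(w'),$$
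omitting the second terms when $j=1$.

For each pair of variables $(g,j)$ and $(g',j')$, create a reader of level $j$ in group $g$ and a reader of level $j'$ in group $g'$. Join their top high vertices by a wire that imposes the constraint on that pair. The result is a forest of maximum degree at most three with $O(\kappa^2h^22^h)$ vertices.

Fix a group and a labelling that respects the rungs. Let $\theta$ and $\theta'$ be the largest values of $\mathrm{lo}$ and $\mathrm{hi}$ in the group. Both lie in $[0,D]$. We claim that
$$\theta+\theta'\le D\iff\text{all vertices of the group on the same level have the same label.}\tag{2}$$

If level $i$ has the common label $\zeta_i$, then $\theta\le\sum_i\zeta_i\beta_i$ and $\theta'\le D-\sum_i\zeta_i\beta_i$.

Conversely, suppose $\theta+\theta'\le D$, and write $\theta=\sum_i\zeta_i\beta_i$ in base $B$. Assume inductively that each vertex of each level $i<j$ has label $\zeta_i$. Take a rung $uw$ of level $j$ with label $x$, and put $\sigma=\sum_{i<j}\zeta_i\beta_i$. Then
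$$\sigma+x\beta_j=\mathrm{lo}(u)\le\theta\le D-\mathrm{hi}(w)=\sigma+x\beta_j+\beta_j-1.$$
Hence $x=\zeta_j$, which proves (2).

It remains to make the deadline express $\theta+\theta'\le D$ in each group. In both constructions below, a low vertex of level one has head $x\beta_1$, and $u'\to u$ has lag $x(u)\beta_j$. Every low vertex of group $g$ feeds an apex $a_g$ with lag $0$. Constraint wires are directed arbitrarily.

**One apex per group.** Let $a_g$ feed every high vertex of its group with lag $0$. Direct $w\to w'$, with lag $(B-1-x(w))\beta_j$. Give high vertices of level one the tail $(B-1-x)\beta_1$. Direct the rungs from low to high.

A directed cycle would have to pass through an apex. But apexes and high vertices feed only high vertices, so the graph is acyclic. The finite path weights are exactly the sums $\mathrm{lo}(u)+\mathrm{hi}(w)$ with $u$ and $w$ in one group. Take $L=D$ and apply Lemma 1 with two sources per vertex.

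**Two apexes per group.** Now direct $w'\to w$, with the same lag, and give high vertices of level one the *head* $(B-1-x)\beta_1$. Every high vertex feeds a second apex $b_g$ with lag $0$.

Direct each rung towards the end that is joined to a higher level or to a constraint wire. Every reader vertex then has at most one successor other than an apex.

The *arrival time* of a vertex is the largest value of head plus lags over the paths ending there. Thus $a_g$ and $b_g$ have arrival times $\theta$ and $\theta'$. We add these two numbers by means of a tree.

Put $Y_0^0=a_g$ and $Y_0^1=b_g$. For $j\ge1$ and $e\in\{0,1\}$, the root of $Y_j^e$ is a new vertex with labels
$$\{\,i\beta_j:\ |i|\le B,\ i\equiv e \pmod 2\,\}.$$
Under label $c$, it is fed with lag $c$ by the root of a copy of $Y_{j-1}^0$, and with lag $-c$ by the root of a copy of $Y_{j-1}^1$. Different copies share only the apexes. Include $Y_h^0$ and $Y_h^1$, and give their roots tail $0$.

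Fix the labels of the readers, and let $y_j^e$ be the least achievable arrival time at the root of $Y_j^e$. With $\mu=(y_{j-1}^0+y_{j-1}^1)/2$ and $\delta=(y_{j-1}^1-y_{j-1}^0)/2$,
$$y_j^e=\min_c\max\{y_{j-1}^0+c,\ y_{j-1}^1-c\}=\mu+\min_c|c-\delta|.$$
Suppose $|y_{j-1}^0-y_{j-1}^1|\le B\beta_j$, as holds for $j=1$. Then $\delta$ lies between two consecutive available multiples of $\beta_j$, one of each parity. Therefore
$$y_j^0+y_j^1=y_{j-1}^0+y_{j-1}^1+\beta_j,\qquad |y_j^0-y_j^1|\le\beta_j,$$
and the induction continues.

Put $S=\sum_{j=1}^h\beta_j=D/(B-1)$. The integers $y_h^0$ and $y_h^1$ differ by at most one, so their maximum is $\lceil(\theta+\theta'+S)/2\rceil$. This is at most $L=BS/2$ exactly when $\theta+\theta'\le D$.

The graph is acyclic, since no path from an apex leaves the new trees. Apply Lemma 1 with two sources per vertex, taking for $\mathrm{Out}$ the roots that remain when the apexes are deleted. Also join the sources of the apexes to the sink by edges of weight one, whose delay is below the deadline. Deleting the apexes now leaves a tree as in Definition 1. ∎

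*Proof of Theorem 1.* Let $\kappa=k$ in the first case, and $\kappa=\lfloor k/2\rfloor\ge k/3$ in the second. Given a graph with $\nu$ vertices, put $h=\lceil\sqrt{\nu/\kappa}\,\rceil$ and divide the vertices into $\kappa h$ blocks of size at most $h$.

Each block is a variable. Its $B=4^h$ values list the 3-colourings of the block, with repetitions. The constraint on two blocks requires a proper colouring of their union.

For fixed $k$ and large $\nu$, Lemma 2 runs in time $2^{O(h)}$ and gives $\log_2N\le C_0h$, with $C_0$ absolute. Hence
$$N^{\varepsilon k\log_2 N}\le 2^{3\varepsilon C_0^2\kappa h^2}\le2^{6\varepsilon C_0^2\nu}.$$
This contradicts ETH when $6\varepsilon C_0^2<\eta$. ∎

## IV. $\mathcal G$ is a $k$-Apex Forest

Let $a_1,\dots,a_k$ be the apexes and $F$ the remaining forest of operations. Fix the labels of the apexes, and omit these labels from the notation. For $\theta\in\mathbb Z^k$, let $F_\theta$ be the instance on $F$ with heads and tails
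$$r_v^\theta(x)=\max\Big\{r_v(x),\ \max_{a_i\to v}\big(\theta_i+c_{a_iv}(x)\big)\Big\},$$
$$q_v^\theta(x)=\max\Big\{q_v(x),\ \max_{v\to a_i}\big(c_{va_i}(x)+L-\theta_i\big)\Big\}.$$

**Lemma 3.** The labels of the apexes extend to a feasible labelling if and only if $F_\theta$ is feasible for some $\theta\in\mathbb Z^k$ with
$$r_{a_i}\le\theta_i\le L-q_{a_i}\ \text{ for all } i,\qquad \theta_j\ge\theta_i+c_{a_ia_j}\ \text{ for all } a_i\to a_j.\tag{3}$$

*Proof.* A labelling of a DAG is feasible exactly when there are integer times $\tau_v$ with $r_v\le\tau_v\le L-q_v$ at each vertex and $\tau_v\ge\tau_u+c_{uv}$ on each edge. For necessity, take the arrival times. For sufficiency, add the inequalities along a path. Apply this to $\mathcal G^\circ$ and to $F_\theta$, with $\theta_i=\tau_{a_i}$. ∎

**Algorithm overview.** We first decide $F_\theta$ for a given $\theta$, in $O(\log p)$ batches of comparisons. We then run this procedure with $\theta$ unknown and follow every consistent outcome of the comparisons.

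**Algorithm description.** The procedure maintains a shrinking forest $F'$, initially $F$. An edge $uv$ of $F'$ stands for the path $\Pi$ between $u$ and $v$ in $F$. The label sets, heads and tails of the interior vertices of $\Pi$ no longer change.

Call a labelling of $\Pi$ *admissible* if every directed subpath of its interior has weight at most $L$. Its *profile* is the triple $(\alpha_u,\alpha_v,\gamma)$ defined as follows.

- $\alpha_u$ is the largest weight of a directed subpath that has at least one edge and contains $u$ but not $v$. The head or tail at $u$ is left out.
- $\alpha_v$ is defined symmetrically.
- $\gamma$ is the total lag of $\Pi$ if $\Pi$ is a directed path, and $-\infty$ otherwise.

An empty maximum is $-\infty$. Feasibility depends on the interior of $\Pi$ only through admissibility and the profile, and a smaller profile is never worse. For each pair of end labels we therefore store the coordinatewise minimal profiles of admissible labellings.

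To *eliminate* a vertex $w$ of degree at most two in $F'$, consider all choices of a label $y$ for $w$, labels for its neighbours, and matching stored profiles on its edges. For each choice:

- let $\rho$ be the maximum of $r_w(y)$ and the values $\alpha_w$ of those paths whose edge at $w$ enters $w$;
- let $\xi$ be the maximum of $q_w(y)$ and the values $\alpha_w$ of those paths whose edge at $w$ leaves $w$.

Discard the choice if $\rho+\xi>L$. Otherwise, for each neighbour $u$, whose path has profile $(\alpha_u,\alpha_w,\gamma)$, put
$$\hat\alpha_u=\begin{cases}\max\{\alpha_u,\gamma+\xi\}&\text{if the edge of that path at } w \text{ enters } w,\\ \max\{\alpha_u,\gamma+\rho\}&\text{if it leaves } w.\end{cases}$$
Then proceed according to the degree of $w$.

- *Degree zero.* Reject if no choice remains. Otherwise delete $w$.
- *Degree one.* For each label $x$ of the neighbour $u$, find the least $\hat\alpha_u$. If there is none, delete $x$. Otherwise replace $r_u(x)$ by its maximum with this value if the path enters $u$, and do the same to $q_u(x)$ if it leaves $u$. Delete $w$ and its edge.
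- *Degree two.* Replace $w$ by an edge between its neighbours $u$ and $v$. Each choice gives the profile $(\hat\alpha_u,\hat\alpha_v,\hat\gamma)$. Here $\hat\gamma$ is the sum of the two values $\gamma$ if one path enters $w$ and the other leaves it, and $-\infty$ otherwise. Keep the minimal profiles for each pair of end labels.

The test $\rho+\xi\le L$ checks exactly the directed subpaths that contain $w$ and none of its neighbours in $F'$. The new values account for the subpaths that reach a neighbour. All the formulas are monotone. Thus each elimination preserves feasibility, and the stored lists remain exactly the minimal profiles.

> **Algorithm 1.**
> 1. Compute the heads and tails of $F_\theta$.
> 2. While $F'$ is nonempty, properly 2-colour it. Among its vertices of degree at most two, eliminate the larger colour class simultaneously.
> 3. Accept if no elimination has rejected.

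At least half the vertices of a forest have degree at most two. Each round therefore removes at least a quarter of the vertices, and there are $O(\log p)$ rounds.

### A. Analysis of Algorithm 1

Joining two paths could square the number of profiles. The following exchange argument shows that few of them are minimal.

**Lemma 4.** A path with $m\ge1$ interior vertices and fixed end labels has at most $(mn)^2$ minimal profiles.

*Proof.* Suppose first that the path is not directed. At some interior vertex $w$, both edges enter or both leave. Once the label of $w$ is fixed, the two sides are independent, and each determines one of $\alpha_u,\alpha_v$. There are thus at most $n$ minimal profiles.

Now let the path be $v_0\to\dots\to v_{m+1}$. For a labelling, let $S_i$ be the total lag from $v_0$ to $v_i$, and put
$$R_i=r_{v_i}-S_i,\qquad Q_i=q_{v_i}+S_i\qquad(1\le i\le m).$$
The labelling is admissible exactly when $R_i+Q_j\le L$ for all $i\le j$. Its profile is
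$$\big(\max_jQ_j,\ \ S_{m+1}+\max_iR_i,\ \ S_{m+1}\big).$$
Choose $i^*$ maximizing $R$ and $j^*$ maximizing $Q$. These indices and their labels form the *signature* of the labelling. It suffices to show that two admissible labellings $\pi,\pi'$ with minimal profiles and the same signature have the same profile.

The vertices $v_{i^*}$ and $v_{j^*}$ cut the path into three sections, which share the cut vertices. The middle section has no edge if $i^*=j^*$. A *hybrid* takes each section from $\pi$ or from $\pi'$. It satisfies $R_i+Q_j\le L$ whenever $i\le j$ lie in one section. This gives the following observation.

(†) *If $j^*<i^*$, and these indices still maximize $Q$ and $R$ in a hybrid, then the hybrid is admissible.*

Indeed, let $i\le j$. If $i\le j^*$, then $R_i+Q_j\le R_i+Q_{j^*}\le L$. If $j\ge i^*$, then $R_i+Q_j\le R_{i^*}+Q_j\le L$. Otherwise both indices lie in the middle section.

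*The two middle sections have equal total lag.* Suppose that the lag in $\pi'$ is smaller by $\delta>0$. Let $\bar R,\bar Q$ be the maxima for $\pi$, and put the middle section of $\pi'$ into $\pi$.

In the first section nothing changes. In the last, $R$ rises by $\delta$ and $Q$ falls by $\delta$. In the middle, $R$ and $Q$ differ from those of $\pi'$ by constants, so there they peak at $i^*$ and $j^*$. The hybrid therefore has $Q_j\le\bar Q$ and $R_i\le\bar R+\delta$ everywhere. Since $S_{m+1}$ falls by $\delta$, its profile is at most that of $\pi$, with a smaller third coordinate.

This hybrid is admissible. If $j^*<i^*$, the two bounds are attained at $j^*$ and $i^*$, and (†) applies. If $i^*<j^*$, then $\bar R+\bar Q\le L$, and the hybrid has $R_i\le\bar R$ for $i\le j^*$. The pairs with $i>j^*$ lie in the last section. So the profile of $\pi$ was not minimal, a contradiction. By symmetry, the middle lags are equal.

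*The profiles are equal.* Measure $S$ from the first cut vertex instead of from $v_0$. Then $\pi$ and $\pi'$ have the same $S$ at both cut vertices, and hence the same $R_{i^*}$ and $Q_{j^*}$. Each vertex of a hybrid inherits its $R$ and $Q$ from $\pi$ or $\pi'$, so $i^*$ and $j^*$ remain maximizers.

Every hybrid is then admissible: by (†) if $j^*<i^*$, and because $R_{i^*}+Q_{j^*}\le L$ otherwise. If its sections have lags $\lambda_1,\lambda_2,\lambda_3$, its profile is $(\lambda_1+C_1,\ \lambda_3+C_3,\ \lambda_1+\lambda_2+\lambda_3)$, where $\lambda_2,C_1,C_3$ are common to all hybrids. Take the smaller $\lambda_1$ and the smaller $\lambda_3$. The resulting profile is at most those of $\pi$ and $\pi'$, so by minimality it equals both. ∎

**Theorem 2.** MinDelay on $k$-apex forests can be solved exactly in time $(pn)^{O(k\log p)}N^{O(1)}$.

*Proof.* Find the apexes by exhaustive search, and try all $n^k$ choices of their labels.

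By Lemma 4, Algorithm 1 runs in polynomial time for each $\theta$. Maxima, minima and dominance can be determined by comparing all pairs of candidates. Step 1 and each round therefore consist of $O(1)$ batches of at most $K=(pn)^{O(1)}$ comparisons. Each batch is determined by the outcomes of the earlier batches.

Now leave $\theta$ unknown, and put $\theta_0=0$. Every head, and every finite $\alpha$ at an end that its path enters, is stored in the form $\theta_i+C$ with $C$ an integer. Every tail, and every other finite $\alpha$, is stored in the form $C-\theta_i$. The values $\gamma$ are constants. The algorithm only compares quantities of the same form, or tests $\rho+\xi\le L$. Each comparison is thus an inequality $\theta_i-\theta_j\le C$, whose negation is $\theta_j-\theta_i\le-C-1$.

Branch on each comparison. Keep a branch only if its inequalities, together with (3), have an integer solution. These are difference constraints, so the Bellman–Ford algorithm decides this. Each surviving branch is the run for an actual $\theta$, so Lemma 4 applies to it. Conversely, every $\theta$ satisfying (3) follows some branch.

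The $K$ hyperplanes $\theta_i-\theta_j=C+\frac12$ of a batch divide $\mathbb R^k$ into at most $(K+1)^k$ cells. A batch therefore has at most that many consistent outcomes. Over $O(\log p)$ batches there are $(pn)^{O(k\log p)}$ branches, each taking polynomial time.

By Lemma 3, the deadline can be met exactly when some branch accepts. An embedding is recovered by tracing back the choices on that branch. ∎

In particular, for fixed $k$ the problem is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, which would contradict ETH.

## V. $\mathcal G$ has One Added Operation

Let $a$ be the only apex, and fix its label. The parameter $\theta$ ranges over the integers in $[r_a,L-q_a]$. Call a vertex of $F$ *early* if it has a directed path to $a$, and *late* otherwise. Predecessors of early vertices are early.

In $F_\theta$, heads are nondecreasing in $\theta$ and tails are nonincreasing. Since $\mathcal G$ is acyclic, early vertices have constant heads. Late vertices have constant tails.

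Suppose that every vertex has at most one successor in $F$. Eliminating vertices in topological order gives the heads
$$f_v(x)=\max\Big\{r_v^\theta(x),\ \max_{u\to v}\ \min_{y\text{ live at }u}\big(f_u(y)+c_{uv}(y,x)\big)\Big\}.\tag{4}$$
Here $u$ ranges over $F$, an empty minimum is $+\infty$, and $x$ is *live* at $v$ if $f_v(x)+q_v^\theta(x)\le L$. The instance is feasible exactly when every root has a live label.

**Theorem 3.** MinDelay is solvable in polynomial time on trees with one added operation.

*Proof.* By induction on (4), the values $f$ at early vertices are nonincreasing in $\theta$. Each label of an early vertex is therefore live from some threshold onwards, if at all. Find these at most $pn$ thresholds by binary search.

Suppose $F_\theta$ is feasible. Lower $\theta$ to the largest threshold not exceeding it, or to $r_a$ if there is none. The live labels at early vertices do not change, so neither do the values $f$ there. At late vertices the tails are constant and the heads do not increase, so live labels stay live. Hence only $pn+1$ values of $\theta$ need to be tested for each label of $a$. ∎

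For arbitrary edge directions the shape of $F$ matters. Let $s(F)$ be the largest $s$ such that $F$, viewed as undirected, contains a subdivision of the complete binary tree with $s$ levels. A class of forests has bounded $s$ if and only if it has bounded pathwidth [13].

**Theorem 4.** MinDelay on a 1-apex forest with forest $F$ can be solved in time $(pn)^{O(s(F))}N^{O(1)}$.

Conversely, let $\mathcal F$ be a recursively enumerable class of undirected forests of unbounded pathwidth. Unless $\mathrm{FPT}=\mathrm W[1]$, MinDelay has no polynomial algorithm on the 1-apex forests whose forest is an orientation of a member of $\mathcal F$.

*Proof.* Root each component of $F$ and work in stages. A stage eliminates, from the leaves upwards, all vertices whose current rooted subtree contains no vertex with two children. A vertex that survives stage $j$ has in its subtree a vertex with two children that survived stage $j-1$. By induction, its subtree contains a rooted subdivision of the binary tree with $j+1$ levels. There are thus at most $s(F)$ stages.

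Call the current data *simple* on an interval of values of $\theta$ if, on that interval:

- the label sets are fixed;
- each head is $C$ or $\theta+C$, and is constant at early vertices;
- each tail is $C$ or $C-\theta$, and is constant at late vertices.

Initially, $O(pn)$ such intervals cover the range. We show that a stage divides each of them into $(pn)^{O(1)}$ intervals on which it either rejects or produces simple data.

Take a path removed in the stage, together with its parent if it has one, and divide it into maximal directed runs. Where two runs meet, one changes the head and the next uses the tail, or conversely. Earlier runs thus affect a run only through the set of live labels at its first vertex. We therefore analyse each run separately for each fixed first label.

By symmetry, assume that the run is directed away from the leaf. (The other case reverses the edges and exchanges heads with tails, early with late, and $\theta$ with $L-\theta$.) Then (4) applies to the run, with the current data, and the early vertices form an initial segment. Split the interval as follows.

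1. As in Theorem 3, each early label changes from dead to live at most once. Split at these points. The early values $f$ are now constant.
2. The late values $f$ are now nondecreasing, so each late label changes from live to dead at most once. Split at these points.
3. The live sets are now fixed. By induction, each finite minimum in (4) is a nondecreasing function of $\theta$ with slope at most one. Its comparison with a head $C$ or $\theta+C$ therefore changes outcome at most once. Split at these points.

Each step multiplies the number of intervals by $O(pn)$, and its split points can be found by binary search. Every finite $f$ is now a minimum of terms $C$ and $\theta+C$, with only constant terms at early vertices.

Take the common refinement over all runs and first labels. This only adds their numbers of split points. On each resulting interval, the live sets where runs meet are fixed. It remains to take minima over live first labels, and then maxima over paths with a common parent. A minimum or maximum of affine functions with two possible slopes has at most two pieces, so polynomially many further splits make the data simple. This proves the time bound.

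For the converse, finding a clique of size $h$ is $\mathrm W[1]$-hard with parameter $h$ [14]. It is a constraint problem as in Lemma 2 with $\kappa=1$; add an isolated vertex if necessary to make $B$ even. The forest $F_0$ of the first construction has maximum degree at most three, so it is a subgraph of some complete binary tree. Enumerate $\mathcal F$ until a member $F$ containing a subdivision of $F_0$ appears. The time this takes depends only on $h$.

Transfer the labelling instance to $F$. A subdivided edge $u\to v$ becomes a directed path whose new vertices must copy the label of $u$, at lag $0$. Its last edge carries the original lags and forbidden pairs. Other new vertices have one label, and all new heads and tails are $-\infty$. The remaining edges are wires that forbid nothing, directed along a topological order.

Feasibility is unchanged. By Lemma 1, a polynomial algorithm for these instances would put the clique problem in FPT. ∎

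## VI. $\mathcal G$ is Layered or Nearly Series-Parallel

In a *layered* graph, as defined in [1], the sources lie in the first layer and the sink in the last. Each edge stays within a layer or goes to the next one. The width is the size of the largest layer.

Two-terminal series-parallel DAGs admit a simple polynomial algorithm (compare [4]). For each subgraph in the decomposition, one stores the least delay for each pair of positions of its terminals. Unlike trees, these graphs become NP-hard after a single addition.

**Theorem 5.** The decision version of MinDelay is NP-complete on layered graphs of width two. It is also NP-complete on graphs obtained from a two-terminal series-parallel DAG by adding one operation of degree two.

*Proof.* Membership in NP is clear. We reduce from Subset Sum [15], with items $z_1,\dots,z_m$ and target $S$. Take vertices $u_i,w_i$ with labels $0,1$, and a wire $u_i\to w_i$ forcing a common label $x_i$. Put $X=\sum_ix_iz_i$. All other vertices have one label. A vertex $o$ has head $0$, unspecified heads and tails are $-\infty$, and $L=0$.

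For the layered graph, add the paths
$$o\to u_1\to\dots\to u_m,\qquad o\to w_1\to\dots\to w_m.$$
Their edges into $u_i$ and $w_i$ have lags $x_iz_i$ and $-x_iz_i$. Give $u_m$ the tail $-S$ and $w_m$ the tail $S$.

For the second graph, add instead the path
$$o\to u_1\to\dots\to u_m\to o'\to w_m\to\dots\to w_1$$
and an edge $o'\to a$. The path edges into $u_i$ and $w_i$ have lags $x_iz_i$ and $-2x_iz_i$. The edges into $o'$ and $a$ have lag $0$. Give $a$ the tail $-S$ and $w_1$ the tail $S$.

In both instances the finite path weights are $X-S$ and $S-X$, so feasibility means $X=S$. Apply Lemma 1 with $\mathrm{In}=\{o\}$ and with the two vertices of finite tail as $\mathrm{Out}$. In the first graph the layers are the source, $\{o\}$, the pairs $\{u_i,w_i\}$, and the sink. In the second the wires are nested, so deleting $a$ leaves a series-parallel DAG. ∎

## VII. Discussion

### A. Size of the numbers

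Binary encoding is essential to Theorem 1. For fixed $k$, trying every $\theta\in\{0,\dots,L\}^k$ in Lemma 3 takes time polynomial in $N$ and $L$. Theorem 2 replaces these $(L+1)^k$ cases by a quasi-polynomial number that does not depend on $L$. Theorem 5 also relies on large numbers, and so establishes weak NP-hardness.

### B. Size of the network

The networks in our lower bounds grow with the input. On a fixed network, Theorem 2 gives time $p^{O(k\log p)}N^{O(1)}$. We do not know whether polynomial time is possible there for every fixed $k$.

## References

[1] P. Vyavahare, N. Limaye and D. Manjunath, "Optimal embedding of functions for in-network computation: Complexity analysis and algorithms," arXiv:1401.2518.

[2] S. H. Bokhari, "A shortest tree algorithm for optimal assignments across space and time in a distributed processor system," *IEEE Trans. Software Eng.*, 1981.

[3] D. Fernández-Baca, "Allocating modules to processors in a distributed system," *IEEE Trans. Software Eng.*, 1989.

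[4] M. Ait Aba, A. Munier Kordon and G. Pallez, "Scheduling on two unbounded resources with communication costs," *Euro-Par*, 2019.

[5] K. K. Dabrowski, P. Jonsson, S. Ordyniak and G. Osipov, "Algorithms and complexity of difference logic," arXiv:2402.03273.

[6] G. L. Miller and J. H. Reif, "Parallel tree contraction and its application," *FOCS*, 1985.

[7] N. Megiddo, "Applying parallel computation algorithms in the design of serial algorithms," *J. ACM*, 1983.

[8] K. Mulmuley, "Lower bounds in a parallel model without bit operations," *SIAM J. Comput.*, 1999.

[9] M. Baum, J. Dibbelt, T. Pajor, J. Sauer, D. Wagner and T. Zündorf, "Energy-optimal routes for battery electric vehicles," *Algorithmica*, vol. 82, pp. 1490–1546, 2020.

[10] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, UC Berkeley, 1980.

[11] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

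[12] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[13] N. Robertson and P. D. Seymour, "Graph minors. I. Excluding a forest," *J. Combin. Theory Ser. B*, 1983.

[14] R. G. Downey and M. R. Fellows, *Parameterized Complexity*, Springer, 1999.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.
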